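\documentclass[12pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true, linkcolor=red, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{problemI}{Problem I}
\newtheorem*{problemII}{Problem II}
\newtheorem*{questionI}{Question I}
\newtheorem*{questionII}{Question II}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tc}{\mathsf{c}}
\newcommand{\td}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Av}{Av}
\numberwithin{equation}{section}

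\begin{document}
\title[Limits of boundary damping for a Boussinesq system]{On the limits of boundary damping for a higher order Boussinesq system: the best constant gain and the reach of small positive gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Capistrano--Filho, Gallego and Pazoto stabilized a linearized fifth order Boussinesq system on an interval by a two-parameter family of dissipative boundary feedbacks. We determine, for every length, how far this can be improved. Among constant nonnegative gains, the decay rate has a finite maximum, attained exactly when one of the gains equals $1$. The limit disappears if one end is left undamped and the other gain depends on time, even if it has to be positive and arbitrarily small. The finite-dimensional compressions of the resulting evolution operators are exactly the linear maps of norm less than $1$. As a consequence, small positive periodic gains produce any exponential rate, for the linearized system and for small finite-energy solutions of the nonlinear one. We give no estimate of the period.
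\end{abstract}

\maketitle

\section{Introduction}

\subsection{Presentation of the problem}
Olver \cite{olver} derived a fifth order system for the two-way propagation of long water waves of small amplitude. For a particular choice of the modelling parameters, Capistrano--Filho, Gallego and Pazoto \cite{CGP} wrote it as
\begin{equation}\label{nl}
\begin{cases}
\eta_t+\cP u+a_1(\eta u)_x+a_2(\eta u_{xx})_x=0,&\text{in }(0,L)\times(0,\infty),\\
u_t+\cP\eta+a_1uu_x+a_3(\eta\eta_{xx})_x+a_4u_xu_{xx}=0,&\text{in }(0,L)\times(0,\infty),
\end{cases}
\end{equation}
where $\cP=\partial_x-a\partial_x^3+b\partial_x^5$. Throughout the paper $a,b,L>0$ and $a_1,\dots,a_4\in\R$ are arbitrary and fixed. The boundary conditions proposed in \cite{CGP} are
\begin{equation}\label{bc}
\begin{cases}
\eta=\eta_x=u=u_x=0\quad\text{at }x=0\text{ and }x=L,\\
u_{xx}(0,t)=-\alpha_1\eta_{xx}(0,t),\qquad u_{xx}(L,t)=\alpha_2\eta_{xx}(L,t).
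\end{cases}
\end{equation}
We call $\alpha_1$ and $\alpha_2$ the \emph{gains}. Let $\|\cdot\|$ be the norm of $X_0=[L^2(0,L)]^2$. Smooth solutions $U=(\eta,u)$ of the linearized system
\begin{equation}\label{lin}
\eta_t+\cP u=0,\qquad u_t+\cP\eta=0
\end{equation}
under the conditions \eqref{bc} satisfy
\[
\frac12\frac{d}{dt}\|U(t)\|^2=-b\alpha_1|\eta_{xx}(0,t)|^2-b\alpha_2|\eta_{xx}(L,t)|^2 .
\]

By \cite[Theorem 1.2]{CGP}, the solutions of \eqref{bc}--\eqref{lin} decay exponentially for all constants $\alpha_1,\alpha_2>0$ and every length. The proof is by compactness and does not show how the rate depends on the gains. Since there are two parameters to tune, we are led to the following problem.

\begin{problemI}
How large can the decay rate be made with constant gains, and which gains are the best?
\end{problemI}

The energy identity remains valid when the gains depend on time. As long as they are nonnegative, the boundary can only absorb energy.

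\begin{problemII}
What can a positive time-dependent gain achieve? In particular, can it beat the best constant one?
\end{problemII}

\subsection{Some previous results}
Boundary damping of the third order KdV--KdV system goes back to Pazoto and Rosier \cite{PR}. Arbitrary decay rates for that system were obtained at noncritical lengths in \cite{CaGa}, by backstepping, and in \cite{CCG}, by a Gramian method for the linearized system. See \cite{CL} for the KdV equation. These feedbacks use the whole state and are not designed to make the energy monotone. For a fifth order system with the opposite sign of $a$ and one delayed feedback, Bautista \emph{et al.} \cite{BCCS} proved linear decay with an explicit rate under a restriction on $L$. They leave nonlinear stability open. We know of no earlier determination of the best gains in \eqref{bc}. The classical model for Problem I is the uniform string damped at one end, where the matched gain is transparent and extinguishes all solutions in finite time; see \cite{CZ}.

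The work closest to Problem II is that of Ghisi, Gobbino and Haraux \cite{GGH}. For $w''+2\delta(t)w'+Aw=0$, with $A$ positive and self-adjoint with discrete spectrum, they showed that periodic pulsating coefficients $\delta\ge0$ give any exponential rate, whereas constant ones do not. Their damping acts on the whole velocity, so the modes evolve independently, and the energy identity forces $\delta$ to be large when the rate is large. Our damping acts through one scalar trace, couples all the modes, and will be arbitrarily small.

In finite dimension, stabilization by time-dependent static output feedback, with no sign condition, is Brockett's problem \cite{brockett}. Superexponential decay through transfer to high modes is known for parabolic equations with time-dependent operator coefficients \cite{EKZ} and for particular solutions of advection--diffusion equations \cite{rowan}.

\subsection{Main results and comments}
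For constants $\alpha_1,\alpha_2\ge0$, let $S(t)$ be the semigroup of \eqref{bc}--\eqref{lin} in $X_0$. Its decay rate is
\[
\mu(\alpha_1,\alpha_2)=-\lim_{t\to\infty}t^{-1}\log\|S(t)\|.
\]
Let $\mu_*$ be the smallest real part of an eigenvalue $\lambda$ of the scalar Kawahara problem
\begin{equation}\label{kaw}
\cP\varphi=\lambda\varphi,\qquad \varphi(0)=\varphi(L)=\varphi'(0)=\varphi'(L)=\varphi''(0)=0 .
\end{equation}
Our first result solves Problem I.

\begin{theorem}\label{thm1}
The number $\mu_*$ is well defined, and $0<\mu_*<\infty$. For all constants $\alpha_1,\alpha_2\ge0$, not both zero,
\[
0<\mu(\alpha_1,\alpha_2)\le\mu_*,\qquad\text{and}\qquad \|S(t)\|\ge e^{-\mu_*t}\quad\forall t\ge0 .
\]
Moreover, $\mu(\alpha_1,\alpha_2)=\mu_*$ if and only if $\alpha_1=1$ or $\alpha_2=1$.
\end{theorem}

Thus the optimal gains do not depend on $a$, $b$ or $L$, and the single damper $(\alpha_1,\alpha_2)=(0,1)$ is as good as any pair. In particular, Question $\mathcal C$ of \cite{CGP}, on stabilization with one damper, has a positive answer.

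For Problem II we take $\alpha_1=0$ and $\alpha_2=\alpha(t)$. A gain $\alpha$ is \emph{admissible} if, on each bounded interval, it is piecewise continuous (finitely many jumps, with one-sided limits) and has a positive infimum. Let $\Phi_\alpha(t)$ be the map $U(0)\mapsto U(t)$ for \eqref{bc}--\eqref{lin}, constructed in Section \ref{sec2}. We write $P_W$ for the orthogonal projection onto a subspace $W$. The next theorem says that loss of energy is the only constraint on the finite-dimensional compressions of $\Phi_\alpha$.

\begin{theorem}\label{thm2}
Let $\alpha_1=0$ and $\bar\alpha>0$. Let $V,W$ be nonzero finite-dimensional subspaces of $X_0$, and let $\Lambda:V\to W$ be linear. There exist $\tau>0$ and an admissible gain $\alpha\le\bar\alpha$ with
\[
P_W\,\Phi_\alpha(\tau)|_V=\Lambda
\]
if and only if $\|\Lambda\|<1$. In that case $\tau$ and $\alpha$ can be chosen so that, in addition, $\|\Phi_\alpha(\tau)|_V-\Lambda\|$ is as small as we wish.
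\end{theorem}

It follows that the strong closure of the operators $\Phi_\alpha(\tau)$, with $\tau>0$ and $\alpha\le\bar\alpha$, is the set of \emph{all} linear contractions of $X_0$. The exact equality in Theorem \ref{thm2} lets us break the bound of Theorem \ref{thm1}.

\begin{theorem}\label{thm3}
Let $\alpha_1=0$ and $\bar\alpha>0$.
\begin{enumerate}
\item[(i)] For every $\mu>0$ there are a periodic $C^\infty$ gain with $0<\alpha(t)\le\bar\alpha$ and a constant $C$ such that $\|\Phi_\alpha(t)\|\le Ce^{-\mu t}$ for all $t\ge0$.
\item[(ii)] There is a $C^\infty$ gain with $0<\alpha(t)\le\bar\alpha$, not required to be periodic, such that $t^{-1}\log\|\Phi_\alpha(t)\|\to-\infty$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

These are estimates in operator norm. One gain serves all initial data, and the energy of every solution is nonincreasing. The periodic gains also work locally for the full system.

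\begin{theorem}\label{thm4}
Let $\alpha_1=0$ and $\bar\alpha,\mu>0$, and let $\alpha_2=\alpha(t)$ be the gain constructed for Theorem \ref{thm3}(i). There are $\delta_0,C>0$ such that, for every $U_0\in X_0$ with $\|U_0\|\le\delta_0$, system \eqref{nl}--\eqref{bc} has a unique solution
\[
U\in C([0,\infty);X_0)\cap L^2_{\rm loc}([0,\infty);[H^2_0(0,L)]^2),\qquad U(0)=U_0,
\]
in the sense of Definition \ref{def}. It satisfies $\|U(t)\|\le Ce^{-\mu t}\|U_0\|$ for all $t\ge0$.
\end{theorem}

Let us describe the proofs. For constant gains, the eigenvalues are given by an equation $\Theta(\zeta)^2=\rho$. Here $\Theta$ is a Blaschke product and $\rho$ is the product of two reflection coefficients. The argument of $\Theta$ is monotone on vertical lines to the left of its zeros. This forces every $\rho\ne0$ to produce a slower mode than $\rho=0$.

The main point in Theorem \ref{thm2} is that a positive gain can spare any prescribed finite-dimensional space $Z$ while damping its complement. We take a Riesz product whose carriers are high eigenfrequencies and whose amplitudes are the boundary traces of a basis of $Z$. A tiny high-frequency correction then makes each element of $Z$ almost invisible to the damper, so the evolution approximates $P_Z$. Products of projections give all contractions, and Brouwer's theorem makes the approximation exact.

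Several ingredients are borrowed. The variables $\eta\pm u$ and the multipliers come from \cite{CGP}. Resonant averaging is standard in bilinear control \cite{chambrion}, and Riesz products are classical \cite{zygmund}. Dragging a state by repeated projections is the Zeno effect \cite{AV}. The topological passage to exact control of projections is used in \cite{AS}. Sending slow directions into fast ones is the mechanism of \cite{BV} and \cite{EKZ}.

Section \ref{sec2} treats well-posedness with a variable gain. Theorem \ref{thm1} is proved in Section \ref{sec3}, Theorem \ref{thm2} in Section \ref{sec4}, and Theorems \ref{thm3} and \ref{thm4} in Section \ref{sec5}. Section \ref{sec6} lists some open problems.

\section{Well-posedness: Linear system}\label{sec2}

\subsection{Notation and two identities}
We equip $H^2_0(0,L)$ and $X_2=[H_0^2(0,L)]^2$ with the norm
\[
\|f\|_2^2=\int_0^L\big(|f|^2+3a|f'|^2+5b|f''|^2\big)dx,
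\]
and we denote the dual of $X_2$ by $X_{-2}$. For real $f,g\in H^3\cap H^2_0$, integration by parts gives
\begin{align}
\langle\cP f,g\rangle+\langle\cP g,f\rangle&=b\,[f''g'']_0^L,\label{green}\\
2\langle\cP f,xf\rangle&=bLf''(L)^2-\|f\|_2^2,\label{mor}
\end{align}
where $\langle f^{(5)},g\rangle=\int_0^L f'''g''\,dx$. We also have
\begin{equation}\label{ell}
\|f\|_{H^3}\le C(\|f\|_{H^2}+\|\cP f\|_{H^{-2}}).
\end{equation}

Fix a constant $\alpha_1\ge0$ and set
\begin{gather*}
\cD^m=\{(\eta,u)\in[H^m\cap H^2_0]^2:\ u''(0)=-\alpha_1\eta''(0)\},\qquad m=3,5,\\
\cA U=(-\cP u,-\cP\eta),\qquad \tc U=\sqrt b\,\eta''(L),\qquad \td U=\sqrt b\,u''(L).
\end{gather*}
From \cite{CGP} we use only Proposition 2.1: for constants $\alpha_1,\alpha_2\ge0$, the restriction $A$ of $\cA$ to $\{U\in\cD^5:\td U=\alpha_2\tc U\}$ generates a $C_0$-semigroup of contractions $S(t)$ in $X_0$.

\subsection{A variable gain}
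For $F\in L^2(0,T;X_{-2})$ and $h\in L^2(0,T)$, consider
\begin{equation}\label{inh}
U_t=\cA U+F,\qquad \td U=\alpha(t)\,\tc U+h,\qquad U(0)=U_0 .
\end{equation}
Let $Y_T=C([0,T];X_0)\cap L^2(0,T;X_2)$.

\begin{definition}\label{def}
A function $U\in Y_T$ is a solution of \eqref{inh}, with \emph{output} $y\in L^2(0,T)$, if for every $t\in[0,T]$ the integral $\mathcal U(t)=\int_0^tU$ belongs to $\cD^3$ and
\[
U(t)-U_0=\cA\,\mathcal U(t)+\int_0^tF,\qquad \tc\,\mathcal U(t)=\int_0^ty,\qquad \td\,\mathcal U(t)=\int_0^t(\alpha y+h).
\]
For \eqref{nl}--\eqref{bc} we take $h=0$ and let $F$ be given by the nonlinear terms.
\end{definition}

\begin{proposition}\label{wp}
Let $\alpha$ be admissible, with $0<\alpha_-\le\alpha\le\alpha_+$. Every solution of \eqref{inh} satisfies
\begin{equation}\label{energy}
\|U(t)\|^2+2\int_0^t(\alpha y+h)y\le\|U_0\|^2+2\int_0^t\langle F,U\rangle,
\end{equation}
with equality if $\alpha_1=0$, and
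\begin{equation}\label{apriori}
\|U\|_{Y_T}+\|y\|_{L^2}\le C\big(\|U_0\|+\|F\|_{L^2(0,T;X_{-2})}+\|h\|_{L^2}\big).
\end{equation}
The constant $C$ depends only on $a,b,L,\alpha_\pm$. If $h=0$, a unique solution exists for every $U_0\in X_0$ and every $F$.
\end{proposition}

\begin{proof}
The averages $\delta^{-1}\int_t^{t+\delta}U$ are $C^1$ in $X_0$ and take values in $\cD^3$. They solve the equation with the averaged source, and their traces $\tc$ and $\td$ are the averages of $y$ and $\alpha y+h$. We apply \eqref{green} and \eqref{mor} to them and let $\delta\to0$. This gives \eqref{energy} and
\[
\int_0^T\|U\|_2^2=\Big[2\int_0^Lx\eta u\,dx\Big]_0^T+L\int_0^T\big(y^2+(\alpha y+h)^2\big)-2\int_0^T\langle F,(xu,x\eta)\rangle .
\]
Put $I_1=\sup_t\|U\|^2+\|y\|_{L^2}^2$ and $I_2=\int_0^T\|U\|_2^2$. The two relations yield
\[
I_1\le C\big(\|U_0\|^2+\|h\|^2+\|F\|I_2^{1/2}\big),\qquad I_2\le C\big(I_1+\|h\|^2+\|F\|I_2^{1/2}\big).
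\]
Young's inequality gives \eqref{apriori}, and uniqueness follows.

Let $h=0$. By \eqref{ell}, Definition \ref{def} is stable under convergence of $U$ in $Y_T$, of $F$ in $L^2(0,T;X_{-2})$, and of $y$ and $\alpha y$ in $L^2$. For constant $\alpha$, $U_0\in D(A)$ and $F\in C^1([0,T];X_0)$, the semigroup provides a classical solution. Density and \eqref{apriori} give existence for all data, and concatenation gives it for step functions $\alpha$.

If $U$ and $\tilde U$ have the same data and gains $\alpha,\tilde\alpha\in[\alpha_-,\alpha_+]$, then $\tilde U-U$ solves \eqref{inh} with gain $\tilde\alpha$, zero initial value and source, and $h=(\tilde\alpha-\alpha)y$. Hence
\begin{equation}\label{cont}
\|\tilde U-U\|_{Y_T}+\|\tilde y-y\|_{L^2}\le C\|(\tilde\alpha-\alpha)y\|_{L^2}.
\end{equation}
An admissible gain is a uniform limit of step functions, so existence follows.
\end{proof}

In particular, $\Phi_\alpha(t)$ is a well-defined contraction. For gains in a fixed range $[\alpha_-,\alpha_+]$, \eqref{cont} shows that uniform convergence of the gains implies convergence of $\Phi_\alpha(t)$ in norm. It also shows that convergence almost everywhere implies strong convergence.

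\begin{lemma}\label{compact}
For constants $\alpha_1,\alpha_2\ge0$, not both zero, $S(T)$ is compact for every $T>0$.
\end{lemma}

\begin{proof}
The symmetry $(\eta,u)(x)\mapsto(\eta,-u)(L-x)$ exchanges the gains, so we may assume $\alpha_2>0$. For bounded data, $U$ is bounded in $L^2(0,T;X_2)$ and $U_t$ in $L^2(0,T;[H^{-3}]^2)$. By the Aubin--Lions lemma, $v\mapsto S(\cdot)v$ is compact from $X_0$ into $L^2(0,T;X_0)$. Since $T\|S(T)v\|^2\le\int_0^T\|S(t)v\|^2dt$, the result follows.
\end{proof}

We recall the following facts on compact semigroups \cite[Section V.3]{EN}. The spectrum of $A$ consists of eigenvalues of finite algebraic multiplicity, with finitely many in each half-plane $\re\lambda\ge-\nu$. If $\Pi$ is the spectral projection associated with the eigenvalues in this half-plane, then
\begin{equation}\label{tail}
\|S(t)(I-\Pi)\|\le Ce^{-\nu t}.
\end{equation}
Finally, $-\mu(\alpha_1,\alpha_2)$ is the supremum of the real parts of the eigenvalues.

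\section{The optimal constant gains}\label{sec3}

\subsection{Proof of Theorem \ref{thm1}}
We proceed in three steps.

\medskip
\noindent\textbf{Step 1: \emph{A Blaschke product.}}
For $\lambda\in\C$, let $\mathcal V_\lambda$ be the space of complex $\varphi\in H^5\cap H^2_0$ with $\lambda\varphi+\cP\varphi=0$. By \eqref{green} and \eqref{mor}, its elements satisfy
\begin{align}
2\re\lambda\,\|\varphi\|^2&=b\big(|\varphi''(0)|^2-|\varphi''(L)|^2\big),\label{s1}\\
\|\varphi\|_2^2&=2\re\lambda\int_0^Lx|\varphi|^2dx+bL|\varphi''(L)|^2.\label{s2}
\end{align}
If $\re\lambda\le0$ and $\varphi''(L)=0$, then $\varphi=0$ by \eqref{s2}. The reflection $x\mapsto L-x$ maps $\mathcal V_\lambda$ onto $\mathcal V_{-\lambda}$. So $\re\lambda\ge0$ and $\varphi''(0)=0$ also imply $\varphi=0$. Thus $\dim\mathcal V_\lambda\le1$ for every $\lambda$.

Let $\phi_2,\phi_3,\phi_4$ solve $\lambda\phi+\cP\phi=0$ with $\phi_j^{(k)}(0)=\delta_{jk}$ for $0\le k\le4$, and set
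\[
\varphi_\lambda(x)=\det\begin{pmatrix}\phi_2(x)&\phi_3(x)&\phi_4(x)\\ \phi_2(L)&\phi_3(L)&\phi_4(L)\\ \phi_2'(L)&\phi_3'(L)&\phi_4'(L)\end{pmatrix},\qquad
\begin{aligned}D_0(\lambda)&=\varphi_\lambda''(0),\\ D_L(\lambda)&=\varphi_\lambda''(L).\end{aligned}
\]
The last two rows are independent because $\dim\mathcal V_\lambda\le1$. Hence $\varphi_\lambda\ne0$, and it spans $\mathcal V_\lambda$.

The functions $D_0$ and $D_L$ are entire and real on $\R$. Their order is at most $1/5$: after the $k$-th derivative is divided by $(1+|\lambda|)^{k/5}$, the differential equation becomes a first order system whose matrix has norm $O((1+|\lambda|)^{1/5})$. By the above, $D_0$ has no zero in $\re\lambda\ge0$, and $D_L$ has none in $\re\lambda\le0$.

By \eqref{s1}, $|D_0|=|D_L|$ on $i\R$. Therefore
\[
D_L(\lambda)D_L(-\lambda)=D_0(\lambda)D_0(-\lambda)\qquad\text{for all }\lambda\in\C .
\]
So $D_L(\lambda)$ and $D_0(-\lambda)$ have the same zeros $\lambda_k$, with multiplicities. These are the eigenvalues of \eqref{kaw}, and $\re\lambda_k>0$. Hadamard's factorization theorem gives $\sum|\lambda_k|^{-1}<\infty$, $D_L(\lambda)=\pm D_0(-\lambda)$, and
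\begin{equation}\label{theta}
\Theta(\zeta):=\frac{D_0(-\zeta)}{D_0(\zeta)}=\prod_k\frac{1-\zeta/\lambda_k}{1+\zeta/\lambda_k}.
\end{equation}
By \eqref{s1}, $|\Theta|=1$ on $i\R$ and $|\Theta|<1$ in $\re\zeta>0$.

\medskip
\noindent\textbf{Step 2: \emph{The spectral problem.}}
Put $\varphi=\eta+u$ and $\psi(x)=(\eta-u)(L-x)$. The equation $AU=\lambda U$ is equivalent to
\[
\varphi,\psi\in\mathcal V_\lambda,\qquad \varphi''(0)=r_1\psi''(L),\qquad \psi''(0)=r_2\varphi''(L),\qquad r_j=\frac{1-\alpha_j}{1+\alpha_j}.
\]
Writing $(\varphi,\psi)=(p\varphi_\lambda,q\varphi_\lambda)$, we obtain
\begin{equation}\label{pq}
pD_0=r_1qD_L,\qquad qD_0=r_2pD_L .
\end{equation}
So $\lambda$ is an eigenvalue if and only if $D_0(\lambda)^2=\rho D_L(\lambda)^2$, where $\rho=r_1r_2$.

Let $A_0$ be the operator with $\alpha_1=\alpha_2=0$. The map $(\eta,u)\mapsto(\eta,-u)$ conjugates $A_0$ to $-A_0$, so both generate contraction semigroups and $A_0$ is skew-adjoint. Its resolvent is compact. Its eigenvalues are the points of $i\R$ where $\Theta^2=1$, and they are simple by \eqref{pq}. There are therefore infinitely many such points. As $\Theta$ is not constant, the product \eqref{theta} is infinite.

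If $\alpha_1+\alpha_2>0$, then $|\rho|<1$. Since $|D_L|\le|D_0|\ne0$ in $\re\lambda\ge0$, no eigenvalue lies there. The eigenvalues are thus the numbers $-\zeta$ with $\re\zeta>0$ and $\Theta(\zeta)^2=\rho$. By Lemma \ref{compact},
\begin{equation}\label{rate}
\mu(\alpha_1,\alpha_2)=\inf\{\re\zeta:\ \re\zeta>0,\ \Theta(\zeta)^2=\rho\}>0,
\end{equation}
and the infimum is attained if the set is nonempty. We have $\rho=0$ exactly when $\alpha_1=1$ or $\alpha_2=1$. In that case \eqref{rate} equals $\min_k\re\lambda_k=\mu_*$, which is therefore well defined, positive and finite.

\medskip
\noindent\textbf{Step 3: \emph{Every $\rho\ne0$ produces a slower mode.}}
Let $0<|\rho|<1$. We show that $\Theta^2$ takes the value $\rho$ in the open strip $0<\re\zeta<\mu_*$.

In $|\re\zeta|<\mu_*$, write $\Theta=e^{-G}$ with $G(0)=0$. Then $G(\bar\zeta)=\overline{G(\zeta)}$ and
\[
G'(\zeta)=\sum_k\Big(\frac1{\lambda_k-\zeta}+\frac1{\lambda_k+\zeta}\Big).
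\]
Fix $0\le\sigma<\mu_*$. On the line $\re\zeta=\sigma$, each fraction has a positive real part whose integral is $\pi$. As there are infinitely many terms, the odd function $t\mapsto\im G(\sigma+it)$ is an increasing bijection of $\R$ with positive derivative. Moreover, $G$ extends analytically to the points of $\re\zeta=\mu_*$ other than the $\lambda_k$, and $\re G'>0$ there as well.

Let $\lambda_1$ be a zero of $\Theta$ with $\re\lambda_1=\mu_*$, and let $m\ge1$ be its multiplicity. Near $\lambda_1$, in the strip,
\[
G(\zeta)=-m\log(\lambda_1-\zeta)+g(\zeta),
\]
with the principal logarithm and $g$ analytic at $\lambda_1$. Put $\theta_0=\im g(\lambda_1)$. As $\delta\downarrow0$, $\im G(\lambda_1\pm i\delta)$ tends to $\theta_0\pm m\pi/2$. By strict monotonicity, for all small $\delta>0$,
\begin{equation}\label{jump}
\im G(\lambda_1-i\delta)<\theta_0-\frac\pi2,\qquad \im G(\lambda_1+i\delta)>\theta_0+\frac\pi2 .
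\end{equation}

Choose $\theta\in[\theta_0-\pi/2,\theta_0+\pi/2]$ with $e^{-2i\theta}=\rho/|\rho|$. For $0\le\sigma<\mu_*$, let $\zeta(\sigma)$ be the unique point with real part $\sigma$ and $\im G(\zeta(\sigma))=\theta$. It depends continuously on $\sigma$.

For fixed small $\delta$, the inequalities \eqref{jump} persist when $\lambda_1$ is replaced by $\sigma+i\im\lambda_1$ with $\sigma$ close to $\mu_*$. They then give $|\im\zeta(\sigma)-\im\lambda_1|<\delta$. Hence $\zeta(\sigma)\to\lambda_1$ as $\sigma\to\mu_*$. Along this curve $\Theta^2=|\Theta|^2\rho/|\rho|$, while $|\Theta|$ starts at $1$ and tends to $0$. So $\Theta(\zeta(\sigma))^2=\rho$ for some $0<\sigma<\mu_*$.

By \eqref{rate}, $\mu(\alpha_1,\alpha_2)<\mu_*$ whenever $\rho\ne0$. In all cases $A$ has an eigenvalue with real part at least $-\mu_*$, so $\|S(t)\|\ge e^{-\mu_*t}$. \qed

\subsection{The conservative system}
The same function $G$ provides the spectral information needed for variable gains.

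\begin{lemma}\label{modes}
The operator $A_0$ has an orthonormal basis of complex eigenvectors $(e_n)_{n\in\Z}$, with $A_0e_n=i\omega_ne_n$. The sequence $\omega_n$ is strictly increasing, $\omega_{-n}=-\omega_n$ and $e_{-n}=\bar e_n$. The numbers $c_n=\tc e_n$ are positive, and
\[
c_n^2\ge1/L,\qquad \lim_{n\to\infty}c_n=\infty,\qquad \lim_{n\to\infty}(\omega_{n+1}-\omega_n)=\infty .
\]
\end{lemma}

\begin{proof}
By Step 2, the frequencies are defined by $G(i\omega_n)=in\pi$. For $\zeta=\sigma+i\omega$, \eqref{s1} reads
\[
1-|\Theta(\zeta)|^2=\frac{2\sigma\|\varphi_\zeta\|^2}{b|D_0(\zeta)|^2}.
\]
Differentiating at $\sigma=0$ and using \eqref{s2}, we get
\begin{equation}\label{delay}
G'(i\omega)=\frac{\|\varphi_{i\omega}\|^2}{b|D_L(i\omega)|^2}=\frac{L\|\varphi_{i\omega}\|^2}{\|\varphi_{i\omega}\|_2^2}\le L .
\end{equation}
This quantity tends to $0$ as $|\omega|\to\infty$. Otherwise, a sequence of functions $\varphi_{i\omega}/\|\varphi_{i\omega}\|$ would be bounded in $H^2$, hence precompact in $L^2$. By the equation it would tend to $0$ in $H^{-3}$, which is impossible for unit vectors. Since $\int_{\omega_n}^{\omega_{n+1}}G'(i\omega)d\omega=\pi$, the gaps tend to infinity.

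For an eigenvector we have $|p|=|q|$ in \eqref{pq}, and $u''(L)=0$. Thus $\|U\|^2=\|\varphi\|^2$ and $\tc U=\sqrt b\,\varphi''(L)$. By \eqref{delay}, $|\tc e_n|^2=1/G'(i\omega_n)$. We fix the phase of $e_n$ by requiring $\tc e_n>0$, and this gives $e_{-n}=\bar e_n$.
\end{proof}

\section{The operators generated by positive gains}\label{sec4}

From now on $\alpha_1=0$. Let $\cE_N$ be the space of real elements of $\operatorname{span}\{e_n:|n|\le N\}$, and let $\cE=\bigcup_N\cE_N$. For $z=\sum z^ne_n\in\cE$, the output of the undamped solution is
\[
y_z(t)=\tc\,e^{tA_0}z=\sum_nc_nz^ne^{i\omega_nt}.
\]
A \emph{trigonometric polynomial} is a finite linear combination of functions $e^{i\nu t}$ with arbitrary real frequencies $\nu$. We write $\Av$ for its mean value on $\R$.

Given a trigonometric polynomial $\gamma>0$, expand $\gamma y_z=\sum_\nu\ell_\nu(z)e^{i\nu t}$ and define
\[
B_\gamma z=\sum_nc_n\ell_{\omega_n}(z)e_n\in\cE,\qquad Q_\gamma(z,w)=(B_\gamma z,w)=\Av[\gamma y_zy_w].
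\]
The form $Q_\gamma$ is symmetric and nonnegative, and we abbreviate $Q_\gamma(z)=Q_\gamma(z,z)$. For $\gamma=1$,
\[
Q_1(z)=\sum_nc_n^2|z^n|^2\ge\|z\|^2/L .
\]
If $\omega_{N+1}-\omega_N$ exceeds the modulus of every frequency of $\gamma$, then $B_\gamma\cE_N\subset\cE_N$. By Lemma \ref{modes}, this holds for all large $N$.

\subsection{Averaging}

\begin{lemma}\label{avg}
Fix a finite set $\mathcal F\subset\R$, numbers $0<\gamma_-\le\gamma_+$ and $s>0$, and an integer $N$. There is a constant $C$ with the following property. If $\gamma$ has its frequencies in $\mathcal F$, $\gamma_-\le\gamma\le\gamma_+$ and $B_\gamma\cE_N\subset\cE_N$, then
\[
\big\|\Phi_{\eps\gamma}(s/\eps)v-e^{(s/\eps)A_0}e^{-sB_\gamma}v\big\|\le C\eps\|v\|,\qquad v\in\cE_N,\quad 0<\eps\le1 .
\]
\end{lemma}

\begin{proof}
We first construct, for each $\nu\in\R$, a complex $K_\nu\in\cD^5$ with
\[
\td K_\nu=1,\qquad (i\nu-\cA)K_\nu=\begin{cases}c_ne_n,&\text{if }\nu=\omega_n\text{ for some }n,\\0,&\text{otherwise.}\end{cases}
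\]
Take any $K\in\cD^5$ with $\td K=1$. By \eqref{green}, $((i\omega_n-\cA)K,e_n)=c_n$. So in both cases the difference between $(i\nu-\cA)K$ and the required right-hand side belongs to the range of $i\nu-A_0$. Subtracting an element of $D(A_0)$ from $K$ gives $K_\nu$. We may take $K_{-\nu}=\overline{K_\nu}$.

Let $\|v\|=1$ and $z(t)=e^{-\eps tB_\gamma}v$, and define the real function
\[
\tilde U(t)=e^{tA_0}z(t)+\eps\sum_\nu\ell_\nu(z(t))\,e^{i\nu t}K_\nu .
\]
The sum runs over a fixed finite set. We have $\|z\|\le1$ and $\|z_t\|\le C\eps$. The terms of order $\eps$ in $\tilde U_t-\cA\tilde U$ cancel by the definitions of $B_\gamma$ and $K_\nu$. Hence
\[
\tilde U_t-\cA\tilde U=\eps\sum_\nu\ell_\nu(z_t)e^{i\nu t}K_\nu=O(\eps^2)\quad\text{in }X_0 .
\]
At the boundary,
\[
\td\tilde U=\eps\gamma(t)\,y_{z(t)}(t)=\eps\gamma(t)\,\tc\tilde U+O(\eps^2).
\]
Thus $R=\Phi_{\eps\gamma}(\cdot)v-\tilde U$ solves \eqref{inh} with gain $\eps\gamma$, with $\|R(0)\|\le C\eps$ and $\|F(t)\|+|h(t)|\le C\eps^2$. Since $-2(\eps\gamma y+h)y\le h^2/(2\eps\gamma)$, \eqref{energy} gives
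\[
\sup_{[0,s/\eps]}\|R\|^2\le C\eps^2+\frac s\eps\Big(C\eps^3+C\eps^2\sup_{[0,s/\eps]}\|R\|\Big).
\]
Therefore $\|R(s/\eps)\|\le C\eps$, and the lemma follows.
\end{proof}

\subsection{A gain that spares a given subspace}
The following lemma is the heart of the argument. It needs no rational independence of the frequencies, which is why our results hold for every length.

\begin{lemma}\label{riesz}
Let $k,M,N\ge1$. There are a finite set $\mathcal F\subset\R$ and an integer $N_2\ge N$ with the following property. Let $z_1,\dots,z_k\in\cE_N$ be linearly independent, with $|y_{z_l}|\le1/2$ on $\R$. Let $Z$ be their span and $g$ the least eigenvalue of their Gram matrix. Then there is a trigonometric polynomial $\gamma$, with frequencies in $\mathcal F$ and $2^{-kM}\le\gamma\le2^{kM}$, such that $B_\gamma\cE_{N_2}\subset\cE_{N_2}$ and
\begin{equation}\label{proj}
\|e^{-sB_\gamma}-P_Z\|_{\mathcal L(\cE_{N_2})}\le\sqrt{\frac Ls}+2\sqrt{\frac{k(s+L)}{gM}},\qquad s>0 .
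\end{equation}
Moreover, $\gamma$ depends continuously on $(z_1,\dots,z_k)$ in the uniform norm.
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1: \emph{A Riesz product.}}
Put $J=kM$. Choose $N_1\ge N$ so that $c_n^2\ge2^J/L$ for $|n|>N_1$, and set $\Omega_0=(J+2)\omega_{N_1}$. Since the gaps tend to infinity, we can choose successively $N_1<n_1<\dots<n_J$ so that the frequencies $\Omega_j=\omega_{n_j}$ satisfy
\begin{equation}\label{lac}
|\Omega_j-\omega_n|>\Omega_0+3\sum_{1\le i<j}\Omega_i\qquad\text{for all }n\ne n_j .
\end{equation}
For $m\in\Z^J\setminus\{0\}$, write $m\cdot\Omega=\sum_{j=1}^Jm_j\Omega_j$. We need two consequences of \eqref{lac}.
\begin{enumerate}
\item[(a)] If all $|m_j|\le3$, then $|m\cdot\Omega|>\Omega_0$.
\item[(b)] If all $|m_j|\le1$ and $|m\cdot\Omega-\omega_n|\le\Omega_0$, then $m$ has exactly one nonzero entry $m_j$, and $n=m_jn_j$.
\end{enumerate}
To see this, let $j$ be the largest index with $m_j\ne0$. Then (a) follows from \eqref{lac} with $n=0$. In (b), \eqref{lac} forces $n=m_jn_j$, and (a) applied to the remaining entries shows that they vanish.

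Split $\{1,\dots,J\}$ into blocks $\mathcal I_1,\dots,\mathcal I_k$ of size $M$. Put $\kappa_j=y_{z_l}$ for $j\in\mathcal I_l$, and define
\begin{equation}\label{gamma}
\gamma(t)=\prod_{j=1}^J\big(1+\kappa_j(t)\cos\Omega_jt\big).
\end{equation}
The bounds on $\gamma$ and its continuous dependence are clear. Its frequencies lie in a finite set $\mathcal F$ independent of the $z_l$. We fix $N_2\ge n_J$ with $\omega_{N_2+1}-\omega_{N_2}>\max_{\nu\in\mathcal F}|\nu|$.

\medskip
\noindent\textbf{Step 2: \emph{The complement of $Z$ is damped.}}
We claim that
\begin{equation}\label{coer}
\|(I-P_Z)w\|^2\le2L\,Q_\gamma(w),\qquad w\in\cE .
\end{equation}
The point is that the constant does not depend on $M$.

Let $v\in\cE_{N_1}$ be $Q_1$-orthogonal to $Z$. Expanding \eqref{gamma}, we write $\gamma y_v$ as $y_v$ plus terms $p_m(t)e^{im\cdot\Omega t}$ with $m\in\{0,\pm1\}^J\setminus\{0\}$. Each $p_m$ has its frequencies in $[-\Omega_0,\Omega_0]$. By (b), such a term can contribute to a frequency $\omega_n$ only if $m\cdot\Omega=\omega_n=\pm\Omega_j$ and $p_m=\frac12\kappa_jy_v$. The contribution is then $\frac12\Av[\kappa_jy_v]=\frac12Q_1(z_l,v)=0$, where $j\in\mathcal I_l$. Hence $B_\gamma v=B_1v$.

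Write $w=z+v+w'$, with $z\in Z$, $v$ as above and $w'\perp\cE_{N_1}$. Then
\[
Q_\gamma(v,w)=Q_1(v,w)=Q_1(v)=Q_\gamma(v).
\]
The Cauchy--Schwarz inequality for $Q_\gamma$ gives $Q_\gamma(w)\ge Q_1(v)\ge\|v\|^2/L$. On the other hand, by the choice of $N_1$,
\[
Q_\gamma(w)\ge2^{-J}Q_1(w)\ge2^{-J}Q_1(w')\ge\|w'\|^2/L .
\]
Since $\|(I-P_Z)w\|^2\le\|v\|^2+\|w'\|^2$, this proves \eqref{coer}.

\medskip
\noindent\textbf{Step 3: \emph{The space $Z$ is almost undamped.}}
Set
\[
\hat z_l=z_l-\frac1M\sum_{j\in\mathcal I_l}\frac{e_{n_j}+e_{-n_j}}{c_{n_j}},\qquad\text{so that}\qquad y_{\hat z_l}=\frac1M\sum_{j\in\mathcal I_l}\big(\kappa_j-2\cos\Omega_jt\big).
\]
Clearly $\|\hat z_l-z_l\|^2\le2L/M$.

The function $\gamma y_{\hat z_l}^2$ has degree at most $3$ in each phase $\theta_j=\Omega_jt$. Its coefficients are sums of products of at most $J+2$ functions $\kappa_j$, so their frequencies lie in $[-\Omega_0,\Omega_0]$. By (a), we may compute its mean by first averaging over independent phases $\theta_j$, with the $\kappa_j$ frozen.

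Under the probability measure $\prod_j(1+\kappa_j\cos\theta_j)\,d\theta_j/2\pi$, the variables $2\cos\theta_j$ are independent, with mean $\kappa_j$ and variance $2-\kappa_j^2$. Therefore
\begin{equation}\label{dark}
Q_\gamma(\hat z_l)=\frac1M\Av\big[2-y_{z_l}^2\big]\le\frac2M .
\end{equation}

\medskip
\noindent\textbf{Step 4: \emph{Conclusion.}}
The operator $\Gamma=e^{-sB_\gamma}$ is symmetric on $\cE_{N_2}$, and $0\le\Gamma\le I$. For $x\ge0$ we have $xe^{-2sx}\le1/(2s)$. With \eqref{coer}, this gives $\|(I-P_Z)\Gamma\|^2\le L/s$.

Also $(1-e^{-sx})^2\le sx$, so \eqref{dark} gives $\|(I-\Gamma)\hat z_l\|^2\le2s/M$. It follows that $\|(I-\Gamma)z_l\|\le2\sqrt{(s+L)/M}$ for each $l$, and hence
\[
\|P_Z(I-\Gamma)\|=\|(I-\Gamma)P_Z\|\le2\sqrt{\frac{k(s+L)}{gM}} .
\]
Since $\Gamma-P_Z=(I-P_Z)\Gamma-P_Z(I-\Gamma)$, we obtain \eqref{proj}.
\end{proof}

\begin{proposition}\label{projections}
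Let $\Sigma$ be a compact metric space, and let $\xi\mapsto(z_1^\xi,\dots,z_k^\xi)$ be a continuous family of linearly independent vectors of $X_0$, indexed by $\xi\in\Sigma$. Let $P_\xi$ be the orthogonal projection onto their span. Let $\mathcal C\subset X_0$ be compact and $\bar\alpha,\delta>0$. Then there are $\tau>0$ and a continuous map $\xi\mapsto\alpha_\xi\in C([0,\tau];(0,\bar\alpha])$ such that
\[
\|\Phi_{\alpha_\xi}(\tau)v-P_\xi v\|\le\delta,\qquad v\in\mathcal C,\quad \xi\in\Sigma .
\]
\end{proposition}

\begin{proof}
The projections onto $\cE_N$ converge to the identity uniformly on compact sets, and all the operators involved are contractions. We may therefore assume that the $z_l^\xi$ and $\mathcal C$ lie in some $\cE_N$. After multiplying the $z^\xi_l$ by a common small constant, we have $|y_{z_l^\xi}|\le1/2$. The least eigenvalues of the Gram matrices have a positive lower bound on $\Sigma$.

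Choose first $s$ and then $M$ so large that the right-hand side of \eqref{proj} is as small as needed, uniformly in $\xi$. Let $\gamma_\xi$ be given by Lemma \ref{riesz}. By Dirichlet's approximation theorem, there are times $\tau_j\to\infty$ with $e^{\tau_jA_0}\to I$ on $\cE_{N_2}$. Lemma \ref{avg}, with $\eps_j=s/\tau_j$, gives
\[
\Phi_{\eps_j\gamma_\xi}(\tau_j)v-e^{-sB_{\gamma_\xi}}v\longrightarrow0,
\]
uniformly for $\xi\in\Sigma$ and $v\in\mathcal C$. We take $\tau=\tau_j$ and $\alpha_\xi=\eps_j\gamma_\xi$ with $j$ large. Then also $\alpha_\xi\le\eps_j2^{kM}\le\bar\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
We prove sufficiency in the first two steps and necessity in the third.

\medskip
\noindent\textbf{Step 1: \emph{Approximation by products of projections.}}
Let $\Sigma$ be the closed unit ball of $\mathcal L(V,W)$, and let $I_0:V\to X_0$ be the inclusion. Choose linear isometries $I_1,I_2:V\to X_0$ such that $V+W$, $I_1V$ and $I_2V$ are mutually orthogonal. For $\xi\in\Sigma$, the map
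\[
I_\xi=\xi+I_2(I-\xi^*\xi)^{1/2}:V\to X_0
\]
is an isometry. It depends continuously on $\xi$, its range is orthogonal to $I_1V$, and $P_WI_\xi=\xi$.

We join $I_0$ to $I_\xi$ by the path of isometries
\[
H(\theta)=\begin{cases}\cos\theta\,I_0+\sin\theta\,I_1,&0\le\theta\le\pi/2,\\ \sin\theta\,I_1-\cos\theta\,I_\xi,&\pi/2\le\theta\le\pi.\end{cases}
\]
For $0\le j\le2n$, put $H_j=H(j\pi/2n)$ and $P_j=H_jH_j^*$, the orthogonal projection onto $H_jV$. Since $H_j^*H_{j-1}=\cos(\pi/2n)I$, we get
\[
P_WP_{2n}\cdots P_1|_V=\cos^{2n}(\pi/2n)\,\xi .
\]
Given $\delta>0$, fix $n$ with $\cos^{2n}(\pi/2n)\ge1-\delta/2$, and set $P_{2n+1}=P_W$.

For $1\le j\le2n+1$, we apply Proposition \ref{projections} to the family $P_j$, with accuracy $\delta/(4n+2)$, on the compact set
\[
\{P_{j-1}\cdots P_1v:\ v\in V,\ \|v\|\le1,\ \xi\in\Sigma\}.
\]
Let $\Phi_j$ be the resulting evolution operators. They are contractions, and
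\[
\Phi_{2n+1}\cdots\Phi_1-P_{2n+1}\cdots P_1=\sum_j\Phi_{2n+1}\cdots\Phi_{j+1}(\Phi_j-P_j)P_{j-1}\cdots P_1 .
\]
Concatenating the gains, we obtain $\tau>0$ and admissible gains $\alpha_\xi\le\bar\alpha$ such that
\begin{equation}\label{approx}
\|\Phi_{\alpha_\xi}(\tau)|_V-\xi\|\le\delta,\qquad\xi\in\Sigma .
\end{equation}
These gains have a common positive lower bound and are continuous in $\xi$ for the uniform norm. By \eqref{cont}, $\Phi_{\alpha_\xi}(\tau)$ is continuous in $\xi$.

\medskip
\noindent\textbf{Step 2: \emph{Exact equality.}}
Let $\|\Lambda\|<1$ and $0<\delta\le1-\|\Lambda\|$. By \eqref{approx}, the continuous map
\[
\xi\longmapsto\Lambda+\xi-P_W\Phi_{\alpha_\xi}(\tau)|_V
\]
sends $\Sigma$ into itself. Brouwer's theorem provides a fixed point $\xi$, for which $P_W\Phi_{\alpha_\xi}(\tau)|_V=\Lambda$. Moreover $\|\xi-\Lambda\|\le\delta$, so $\|\Phi_{\alpha_\xi}(\tau)|_V-\Lambda\|\le2\delta$.

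\medskip
\noindent\textbf{Step 3: \emph{Necessity.}}
As $V$ is finite-dimensional, it suffices to show that $\|\Phi_\alpha(\tau)v\|=\|v\|$ implies $v=0$. By \eqref{energy}, the output of this solution vanishes on $(0,\tau)$. It is therefore also a solution for the constant gains $(0,1)$, whose semigroup we denote by $S(t)$. Thus $v\in\mathcal N_\tau$, where
\[
\mathcal N_t=\{w:\|S(t)w\|=\|w\|\}=\ker\big(I-S(t)^*S(t)\big).
\]
By Lemma \ref{compact}, these spaces are finite-dimensional for $t>0$. They decrease with $t$, so $\mathcal N_{t_1}=\mathcal N_{t_2}$ for some $0<t_1<t_2\le\tau$. Then $S(t_2-t_1)$ maps $\mathcal N_{t_2}$ isometrically into $\mathcal N_{t_1}=\mathcal N_{t_2}$. Since $S(t)$ decays exponentially by Theorem \ref{thm1}, this space is $\{0\}$. Hence $v=0$. \qed

\section{Rapid stabilization}\label{sec5}

\subsection{Proof of Theorem \ref{thm3}}
Let $S(t)$ be the semigroup with constant gains $(0,\bar\alpha)$. Let $\Pi$ be the spectral projection in \eqref{tail}, for some $\nu\ge3\mu$ large enough that $\Pi\neq0$. It has finite rank, and it is real because the spectrum is symmetric under conjugation.

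We apply Theorem \ref{thm2} with $V=\operatorname{ran}\Pi$, $W=(\ker\Pi)^\perp$ and $\Lambda=0$. This gives $\tau>0$ and an admissible gain $\beta\le\bar\alpha$ such that $\Psi=\Phi_\beta(\tau)$ maps $V$ into $\ker\Pi$. In other words, $\Psi\Pi=(I-\Pi)\Psi\Pi$. Hence, for every $T>0$,
\[
S(T)\Psi S(T)=S(T)(I-\Pi)\Psi\,\Pi S(T)+S(T)\Psi S(T)(I-\Pi).
\]
By \eqref{tail}, $\|(\Psi S(T))^2\|\le Ce^{-3\mu T}$ with $C$ independent of $T$. We fix $T$ so large that, with $p=T+\tau$,
\[
\|(\Psi S(T))^2\|<e^{-2\mu p}.
\]

Next we approximate $\beta$ almost everywhere by smooth functions $\beta_j$ with values in $[\inf\beta,\bar\alpha]$, equal to $\bar\alpha$ near $0$ and $\tau$. By \eqref{cont}, $\Phi_{\beta_j}(\tau)\to\Psi$ strongly. As $S(T)$ is compact, $\Phi_{\beta_j}(\tau)S(T)\to\Psi S(T)$ in norm.

Fix a large $j$, and let $\alpha$ be the $p$-periodic function equal to $\bar\alpha$ on $[0,T]$ and to $\beta_j(\cdot-T)$ on $[T,p]$. It is smooth, $0<\alpha\le\bar\alpha$, and
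\begin{equation}\label{mono}
\|\Phi_\alpha(2p)\|<e^{-2\mu p}.
\end{equation}
Since the energy is nonincreasing, $\|\Phi_\alpha(t)\|\le e^{2\mu p}e^{-\mu t}$ for all $t\ge0$. This proves (i).

For (ii), let $\alpha^{(m)}$ be the gain just constructed for $\mu=m\in\{1,2,\dots\}$, and let $p_m$ be its period. Choose $0=t_1<t_2<\cdots$ so that $t_{m+1}-t_m$ is a multiple of $2p_m$ and $t_{m+1}\ge4t_m+8p_{m+1}$. Put $\alpha(t)=\alpha^{(m)}(t-t_m)$ on $[t_m,t_{m+1}]$. This function equals $\bar\alpha$ near each $t_m$, so it is smooth. For $m\ge2$ and $t\in[t_m,t_{m+1}]$, we have $t_{m-1}\le t/4$ and $p_m\le t/8$. Therefore
\[
\log\|\Phi_\alpha(t)\|\le-(m-1)(t_m-t_{m-1})-m(t-t_m)+2mp_m\le-\frac{2m-3}4\,t ,
\]
which proves (ii). \qed

\subsection{Proof of Theorem \ref{thm4}}
System \eqref{nl} reads $U_t=\cA U+\mathcal B(U,U)$, where
\[
\mathcal B(U,\tilde U)=-\partial_x\Big(a_1\eta\tilde u+a_2\eta\tilde u_{xx},\ \frac{a_1}2u\tilde u+a_3\eta\tilde\eta_{xx}+\frac{a_4}2u_x\tilde u_x\Big).
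\]
Since $H_0^2\subset C^1[0,L]$, we have $\|f_x\|_{H^{-2}}\le C\|f\|_{L^1}$. Also $\|u_x\|^2\le\|u\|\,\|u_{xx}\|$ for $u\in H^2_0$. Hence
\[
\|\mathcal B(U,\tilde U)\|_{X_{-2}}\le C\big(\|U\|\,\|\tilde U\|_2+\|U\|_2\|\tilde U\|\big),
\]
and so
\begin{equation}\label{bil}
\|\mathcal B(U,\tilde U)\|_{L^2(0,T;X_{-2})}\le C\|U\|_{Y_T}\|\tilde U\|_{Y_T}.
\end{equation}

The constants in \eqref{apriori} and \eqref{bil} do not depend on $T$ or on the initial time. For small $\|U_0\|$, the contraction principle gives a solution on every interval $[0,T]$, with $\|U\|_{Y_T}\le C\|U_0\|$.

Suppose that another solution agrees with $U$ up to time $t_0$. On a short interval starting at $t_0$, both have $Y$-norm close to the small number $\|U(t_0)\|$. By \eqref{apriori} and \eqref{bil}, they agree on that interval. This proves uniqueness, and thus the solutions obtained for different $T$ define a global one.

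Put $U_n=U(2np)$. Restarting at time $2np$, and using periodicity, \eqref{apriori} and \eqref{bil}, we find
\[
\sup_{2np\le t\le2(n+1)p}\|U(t)\|\le C\|U_n\|,\qquad \|U_{n+1}-\Phi_\alpha(2p)U_n\|\le C\|U_n\|^2 .
\]
The inequality \eqref{mono} is strict. So, for $\delta_0$ small, $\|U_{n+1}\|\le e^{-2\mu p}\|U_n\|$ for every $n$. The decay estimate follows. \qed

\section{Further comments and open problems}\label{sec6}

\noindent$\bullet$ \textit{\textbf{The gain at the other end}}
\smallskip

The condition $\alpha_1=0$ in Theorem \ref{thm3} cannot be replaced by an arbitrary constant. If $\alpha_1=1$, then $\varphi=\eta+u$ solves $\varphi_t+\cP\varphi=0$ with the boundary conditions in \eqref{kaw}, whatever $\alpha_2(t)$ is. No admissible gain at $x=L$ can then give a rate above $\mu_*$. So the best constant choice at one end makes modulation at the other end useless for raising the rate.

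\medskip
\noindent$\bullet$ \textit{\textbf{The cost of a large rate}}
\smallskip

Our proof gives no useful bound on the period $p$ or on the constant $e^{2\mu p}$. It does not control the radius $\delta_0$ in Theorem \ref{thm4} either, and that theorem says nothing about the large data allowed in Question $\mathcal E$ of \cite{CGP}.

\begin{questionI}
For $\alpha_1=0$ and a given $\bar\alpha$, what is the infimum of the periods of positive gains $\alpha\le\bar\alpha$ that achieve the rate $\mu$?
\end{questionI}

\medskip
\noindent$\bullet$ \textit{\textbf{Gains in a fixed range}}
\smallskip

The supremum of our gains is prescribed in advance, but their positive infimum depends on $\mu$.

\begin{questionII}
For $\alpha_1=0$, is there an interval $[\alpha_-,\alpha_+]\subset(0,\infty)$ such that periodic gains with values in it achieve every decay rate?
\end{questionII}

\end{document}
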